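# The Trade-off between Stages and Hard Binary Classifiers in Multicategory Outcome Weighted Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule for choosing among $k$ treatments is often assembled from binary outcome weighted classifiers. We study how many are needed when rewards lie in $[0,1]$, each binary problem is solved exactly in the population, and only the sign of its solution is used. The problems may weight the treatments arbitrarily. They are chosen deterministically in $r$ stages, each depending on the earlier answers. We show that the number needed to guarantee regret at most $\epsilon\le1/4$ is
$$k\,\min(k,1/\epsilon)^{1/(2^r-1)},$$
up to a factor polylogarithmic in $k$, for every fixed $r$. For one stage we determine it up to universal constants. For a range of sizes, we also construct one population on which all one-stage methods of that size do poorly. The main tool is a bound, uniform in location, on the number of coordinates that an arrangement of hyperplanes can resolve.

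*Key words:* Hard classification; Individualized treatment rule; Linear decision tree; Lower bound; Outcome weighted learning.

## 1. Introduction

Outcome weighted learning (Zhao et al., 2012) turns the choice between two treatments into a weighted classification problem. With $k$ treatments, one can combine several such problems. Zhang et al. (2020, Proposition S1) showed that the one-versus-rest combination is not Fisher consistent, since each of its $k$ classifiers may vote for "the rest". They also stressed the difference between soft classifiers, which recover reward ratios, and hard classifiers such as the SVM, which recover only a sign. The one-versus-one combination of hard classifiers is consistent, but uses $k(k-1)/2$ of them. It is natural to ask how much can be saved by choosing better contrasts, by tolerating a small regret, or by fitting the classifiers in stages.

Earlier work addresses parts of this question. Allwein et al. (2000) studied general one-stage codes, and Ramaswamy et al. (2014) gave conditions for their consistency. The offset tree of Beygelzimer and Langford (2009) uses $k-1$ classifiers in $\lceil\log_2k\rceil$ stages. Their lower bound concerns the amplification of binary errors, rather than the number of classifiers or stages. The closest results come from parallel computation. Finding the exact maximum of $k$ numbers in a fixed number $r$ of rounds of pairwise comparisons takes order $k^{1+1/(2^r-1)}$ comparisons (Valiant, 1975; Häggkvist and Hell, 1980). With arbitrary linear tests and unlimited rounds, it takes $k-1$ tests (Rabin, 1972).

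We treat arbitrary affine tests, positive regret and limited stages together. We know of no published superlinear lower bound in this setting. Two difficulties arise. First, one test can involve every treatment, so an adversary who must keep a positive gap cannot argue on a graph of comparisons. Second, counting the cells of a hyperplane arrangement shows only that a typical coordinate is poorly determined, whereas a treatment rule needs just the few largest coordinates. We handle both by adapting the proof of the Kahn–Kalai conjecture by Park and Pham (2024).

Section 2 defines the methods under study. Section 3 states the results, Section 4 discusses their limits, and Section 5 contains the proofs.

## 2. Reductions to Soft and Hard Classifiers

Let $X$ be the covariates, $A\in[k]=\{1,\ldots,k\}$ the treatment, and $R\in[0,1]$ the reward. The propensities $\pi_a(x)$ are positive and known. Write $\mu_j(x)=E(R\mid X=x,A=j)$ and $\mu=(\mu_1,\ldots,\mu_k)$. The regret of a rule $d$ is
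$$E\{\max_j\mu_j(X)-\mu_{d(X)}(X)\}.$$

A binary problem is specified by a function $g$. An observation receives the label $\operatorname{sign}g(A,R)$ and the weight $|g(A,R)|/\pi_A(X)$. For a margin loss $\ell$, the conditional loss at $x$ is
$$g^+\ell(f)+g^-\ell(-f),\qquad g^\pm=\sum_aE[\max\{\pm g(a,R),0\}\mid X=x,A=a].\tag{2.1}$$
If $\ell$ is Fisher consistent, the minimizer has the sign of $g^+-g^-$ whenever this difference is nonzero. The choice $g(a,R)=w_aR-w_0/k$ makes the difference equal to
$$s(\mu)=\langle w,\mu\rangle-w_0 .$$
We call such an affine function a *test*. One-versus-rest uses the tests $\mu_j-\sum_{i\ne j}\mu_i$, and one-versus-one uses $\mu_i-\mu_j$. For binary rewards, every $g$ gives an affine function of $\mu$. Our lower bounds need only binary rewards, so nonlinear transformations of $R$ do not escape them.

An *$r$-stage reduction of size $m$* is a method that satisfies the following two conditions.

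**Condition 1 (C1).** The method depends on $x$ only through the answers $\operatorname{sign}s\{\mu(x)\}\in\{-1,0,1\}$ to its tests. The recommended treatment is a possibly randomized function of these answers.

C1 describes hard classifiers. If $\ell$ is convex and piecewise linear with $h$ kinks, then (2.1) has at most $2h+1$ pieces, and the signs of their slopes determine the set of minimizers. For binary rewards these slopes are affine in $\mu$. Thus the entire solution set of a hinge loss problem is determined by three tests. Soft classifiers violate C1. With the logistic loss and rewards $R+1$, one stage of $k-1$ problems recovers all ratios $(\mu_j+1)/(\mu_k+1)$, and hence a best treatment.

**Condition 2 (C2).** The tests are asked in $r$ stages. Those of each stage are a deterministic function of the answers in earlier stages. At most $m$ tests are asked in total at any $x$.

C2 allows a later classifier to compare different treatments for different patients, as in the offset tree.

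Let $M_r(k,\epsilon)$ be the least size of an $r$-stage reduction whose regret is at most $\epsilon$ under every distribution.

## 3. Statistical Learning Theory

We consider exact consistency in Section 3.1, the general trade-off in Section 3.2, and sharper one-stage results in Section 3.3. Throughout, $k\ge2$ and $r\ge1$. We put $K=\min(k,1/\epsilon)$, with $K=k$ when $\epsilon=0$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### 3.1 Fisher Consistency

At zero regret, arbitrarily small differences between rewards matter. Valiant's adversary then carries over directly to affine tests.

**Proposition 1.** *We have $M_r(k,0)\ge\{k^{1+1/(2^r-1)}-k\}/2$.*

In particular, no Fisher consistent one-stage reduction is smaller than one-versus-one. The argument gives no bound at any prescribed positive regret.

### 3.2 The Trade-off between Size, Stages and Regret

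The following is our main result.

**Theorem 1.** *For $0\le\epsilon\le1/4$,*
$$\frac{c\,k\,K^{1/(2^r-1)}}{(\log k)^{11/2}}\ \le\ M_r(k,\epsilon)\ \le\ 6r\,k\,K^{1/(2^r-1)} .$$

For example, let $\epsilon=k^{-\alpha}$ with $0<\alpha\le1$ and $k$ large. One, two and three stages need $k^{1+\alpha}$, $k^{1+\alpha/3}$ and $k^{1+\alpha/7}$ classifiers, up to logarithms. For every fixed $r$, regret $1/k$ costs as much as exact consistency, again up to logarithms.

The upper bound combines Valiant's tournament with a grid of thresholds, a device used for probability estimation by Langford and Zadrozny (2005) and Wang et al. (2008). As the tournament removes treatments, each survivor can be given a finer grid. The lower bound shows that no other choice of contrasts improves the resulting exponent.

### 3.3 One-stage Reductions

For one stage, the logarithms can be removed.

**Theorem 2.** *For $0\le\epsilon\le1/4$, we have $c\,kK\le M_1(k,\epsilon)\le6kK$.*

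Hence one-stage reductions of size $O(k)$ have worst-case regret bounded away from zero as $k\to\infty$. The failure of one-versus-rest is shared by every code of comparable length, with any decoder.

In Theorem 2 the unfavorable distribution depends on the reduction. At a logarithmic cost, it can be fixed in advance.

**Theorem 3.** *Suppose $k\le m\le ck^2/(\log k)^{3/2}$. There is a distribution with binary rewards, depending only on $k$ and $m$, under which every one-stage reduction of size $m$ has regret at least*
$$\frac{c\,k}{m(\log k)^{3/2}} .$$

Theorem 3 also covers random codes and codes designed with knowledge of the population. It is sharp up to its logarithmic factor, because $\lfloor m/k\rfloor$ equally spaced thresholds for each treatment give regret at most $k/m$.

## 4. Discussion

Our results measure the information lost by keeping only signs. In one stage, hard classifiers must outnumber the $k-1$ soft classifiers of Section 2 by a factor of order $\min(k,1/\epsilon)$. The bounds concern population solutions and do not address estimation error.

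For $r\ge2$ and $\epsilon>0$, we do not know whether the logarithms in Theorem 1 are needed. Its lower bound is superlinear only when $K^{1/(2^r-1)}$ outgrows $(\log k)^{11/2}$. We also make no claim for randomly chosen tests over several stages, where randomization is known to help even with comparisons (Reischuk, 1985).

## 5. Technical Proofs of Theorems

We write $\|\cdot\|$ for the Euclidean or operator norm, and $e_i$ for a coordinate vector. Suppose that $\mu,\mu'\in[0,1]^k$ produce the same answers. On a population with two equally likely patient types and Bernoulli rewards with these means, the regret is at least
$$\Delta(\mu,\mu')=\frac{\max_j\mu_j+\max_j\mu'_j}{2}-\max_j\frac{\mu_j+\mu'_j}{2}.\tag{5.1}$$

**Proof of Proposition 1:** We maintain a point $\mu\in(0,1)^k$, with set of best treatments $T$, such that small changes of the coordinates in $T$ preserve all answers so far. Start from $\mu=\mathbf 1/2$.

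For each test of the next stage with at least two nonzero coefficients in $T$, join two of the corresponding treatments by an edge. Turán's theorem gives an independent set $T'\subset T$ with $|T'|\ge|T|^2/(k+2m)$. Consider perturbations supported on $T$ and constant on $T'$. A test that depends on the coordinates in $T$ is nonconstant on this subspace, since it has either a nonzero coefficient in $T\setminus T'$ or exactly one in $T'$. Choose a small such perturbation that is larger on $T'$ than on $T\setminus T'$ and makes all these tests nonzero. The invariant then holds with $T'$.

After $r$ stages, $|T|\ge k(1+2m/k)^{-(2^r-1)}$. Zero regret forces $|T|=1$, which gives the bound. ■

**Proof of Theorem 1:** We begin with the upper bound. Let $D=\lceil K^{1/(2^r-1)}\rceil$ and $D_t=D^{2^{t-1}}$. Before stage $t$ we hold:

- at most $\lceil kD/D_t\rceil$ surviving treatments, including a best one;
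- an interval of length $D/D_t$ containing $\max_j\mu_j$;
- a witness treatment whose mean is at least the left endpoint of that interval.

Initially all treatments survive, the interval is $[0,1]$, and the witness is arbitrary. If only one survivor remains, recommend it.

Otherwise, split the survivors into as few groups of size at most $D_t$ as possible. Compare all pairs within each group, and keep a member with the most wins. This member is best in its group, however ties are broken. In the same stage, cut the interval into $D_t$ equal parts and compare every survivor with every cut point. If some cut point is passed, keep the part just above the highest such point, and take a treatment that passed it as the witness. If none is passed, keep the lowest part.

The invariant is preserved. There are at most $2kD/D_t$ survivors, so the stage uses at most $3kD$ tests. After $r$ stages, $D/D_{r+1}\le1/K$. If $K=k$, one survivor remains. If $K=1/\epsilon$, the witness has regret at most $\epsilon$. Since $D\le2K^{1/(2^r-1)}$, the upper bound follows.

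The lower bound uses five lemmas. The first deals with very small reductions.

**Lemma 1.** *A reduction of size $m\le k/200$, with any number of stages, has worst-case regret at least $1/3$.*

**Proof of Lemma 1:** Let $P$ project onto the span of the gradients of the tests asked at $\mathbf 1/2$. Since $\sum_i\|Pe_i\|^2\le m$, more than $k/2$ indices satisfy $\|Pe_i\|\le1/10$. Take two of them, $i$ and $j$. The points $\mathbf 1/2\pm\frac5{12}(I-P)(e_i-e_j)$ lie in $[0,1]^k$, produce the same answers as $\mathbf 1/2$, and have $\Delta\ge1/3$. □

The next lemma is the minimal fragment argument of Park and Pham (2024), with sampling rates that depend on the size of the fragment. See Spiro (2023) for a related use of size-dependent bounds.

**Lemma 2.** *Let $\mathcal F$ be a family of subsets of $[m]$, each of size less than $2^{J+1}$, and let $q_0,\ldots,q_J>0$. Let $U_0,\ldots,U_J$ be independent, where $U_j$ contains each index independently with probability $\min(q_j,1)$. Suppose that $U=\bigcup_jU_j$ contains a member of $\mathcal F$ with probability at most $1/2$. Then there are families $\mathcal G_j$ of sets with sizes in $[2^j,2^{j+1})$ such that every member of $\mathcal F$ contains a member of $\bigcup_j\mathcal G_j$, and*
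$$\sum_{j=0}^J\sum_{G\in\mathcal G_j}(q_j/100)^{|G|}\le1/12.\tag{5.2}$$

**Proof of Lemma 2:** If some $q_j\ge1$, then $\mathcal F$ is empty. Otherwise put $\mathcal F_J=\mathcal F$. For $j=J,\ldots,0$, consider the inclusion-minimal members of $\{F\setminus U_j:F\in\mathcal F_j\}$. Those of size at least $2^j$ form $\mathcal G_j$, and the others form $\mathcal F_{j-1}$.

Condition on $\mathcal F_j$, and consider the pairs $(W,G)$ for which $G\in\mathcal G_j$ when $U_j=W$. The two sets are disjoint, so
$$\operatorname{pr}(U_j=W)\,q_j^{|G|}\le\operatorname{pr}(U_j=W\cup G).$$
The union $Z=W\cup G$ contains a member of $\mathcal F_j$. Fix one, $F_Z$, depending only on $Z$. Then $F_Z\setminus W\subset G$, and minimality gives $G=F_Z\setminus W\subset F_Z$. Thus each $Z$ arises from at most $2^{|F_Z|}\le4^{2^j}$ pairs, and $E\sum_{G\in\mathcal G_j}q_j^{|G|}\le4^{2^j}$. The left side of (5.2) therefore has expectation at most $\sum_j25^{-2^j}\le1/24$.

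With probability at least $1/2$, the set $U$ contains no member of $\mathcal F$. On this event $\mathcal F_{-1}$ is empty, since any member would be an empty set of the form $F\setminus U$. Every member of $\mathcal F_j$ contains a member of $\mathcal G_j\cup\mathcal F_{j-1}$, so the covering property holds on this event. Some outcome in the event satisfies (5.2). □

We now introduce the geometric tool. A random vector in $\mathbb R^n$ is *$B$-diffuse* if, for each $a\geq1$, its orthogonal projection onto every $a$-dimensional subspace has density at most $B^a$.

Let $s_1,\ldots,s_m$ be affine functions on $\mathbb R^n$ with gradients $w_1,\ldots,w_m$. Let $P_S$ project onto the span of $\{w_l:l\in S\}$. A set $S$ with linearly independent gradients is called

- *$\eta$-incident at $y$* if the functions $s_l$, $l\in S$, have a common zero within distance $\eta$ of $y$;
- *$\eta$-close at $y$* if $|s_l(y)|\le\eta\|(I-P_{S\cap[l-1]})w_l\|$ for every $l\in S$.

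Both properties pass to subsets.

**Lemma 3.** *Fix the affine functions and $B,\eta,\delta>0$.*

*(a) There is a set $\mathcal N\subset[n]$ with $|\mathcal N|\le CB\eta m/\delta$ such that, for every $i\notin\mathcal N$ and every $B$-diffuse $Y$,*
$$\operatorname{pr}\big(\|P_Se_i\|^2\le\delta\text{ for all }S\text{ that are }\eta\text{-incident at }Y\big)\ge11/12 .$$

*(b) The same holds for $\eta$-close sets, with $|\mathcal N|\le CB\eta m\log(2n)/\delta$.*

The set $\mathcal N$ does not depend on the law of $Y$. For each $i$, we may therefore use a different law, under which treatment $i$ is among the best.

**Proof of Lemma 3:** Let $J=\lfloor\log_2n\rfloor$, and let $G$ have independent gradients and size $a\in[2^j,2^{j+1})$. If $G$ is incident at $Y$, then $P_GY$ lies in a fixed ball of radius $\eta$, whose volume is at most $(5\eta/\sqrt a)^a$. If $G$ is close at $Y$, then $P_GY$ lies in a fixed parallelepiped, whose volume is $(2\eta)^a$ by Gram–Schmidt orthogonalization.

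Set $q_j=500B\eta2^{-j/2}$ in case (a), and $q_j=200B\eta$ in case (b). In either case, $G$ has the relevant property with probability at most $(q_j/100)^a$. With $U$ as in Lemma 2, define
$$\mathcal N=\{i:\operatorname{pr}(\|P_Ue_i\|^2>\delta)>1/2\}.$$
Then $\delta|\mathcal N|/2\le E\operatorname{tr}P_U\le m\sum_jq_j$, which gives both size bounds. This sampling and counting step resembles an argument of Katz and Trevisan (2000) for locally decodable codes.

For $i\notin\mathcal N$, apply Lemma 2 to the family of sets $S$ with independent gradients and $\|P_Se_i\|^2>\delta$. If one of these sets is incident, or close, at $Y$, then so is a member of $\bigcup_j\mathcal G_j$. By (5.2), this has probability at most $1/12$. □

Next we define the unfavorable law $Q(n,p,\rho,b)$, for $0<p\le\rho\le1/10$ and $b\in[0,1/4]^n$. Draw $\theta$ uniformly from $[1/2,3/4]$ and $\xi_1,\ldots,\xi_n$ uniformly from $[0,1]$, all independently. Then, independently for each $j$, set
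$$Y_j=\begin{cases}\theta+b_j-\rho\xi_j&\text{with probability }p,\\-(\theta+b_j-\rho\xi_j)&\text{with probability }p,\\ \text{a uniform draw from }[-1/4,1/4]&\text{otherwise.}\end{cases}$$
In the first case we call $j$ a *candidate*. We always have $|Y_j|\le1$ and $Y_j-b_j\le\theta$. Given $\theta$, the coordinates are independent and centered, with densities at most $2$.

**Lemma 4.** *Conditionally on a given index $i$ being a candidate, $Y$ is $B$-diffuse for a universal constant $B$.*

**Proof of Lemma 4:** Theorem 1.1 of Rudelson and Vershynin (2015) states that a vector with independent coordinates, each of density at most $\beta$, is $C\beta$-diffuse.

Given an $a$-dimensional subspace, choose an orthonormal basis with $v_2,\ldots,v_a\perp e_i$ and $\alpha=\langle v_1,e_i\rangle\ge0$. The variable $Y_i$ has density at most $4$. If $\alpha=1$, conditioning on $(\theta,\xi_i)$ bounds the density of the projection by $4C^{a-1}$.

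Otherwise write $v_1=\alpha e_i+\zeta u$, where $\zeta=(1-\alpha^2)^{1/2}$. The vectors $u,v_2,\ldots,v_a$ are orthonormal and orthogonal to $e_i$. Let $f_\theta(h,z)$ be the conditional density, given $\theta$, of $h=\langle u,Y\rangle$ and $z=(\langle v_l,Y\rangle)_{l\ge2}$.

Tilt the conditional law of $(Y_j)_{j\ne i}$ by $e^{\pm\langle u,Y\rangle}$. The coordinates stay independent. Their densities are at most $2e$, because each coordinate's normalizing constant is at least $1$ by Jensen's inequality. The total normalizing constant is at most $e^{1/2}$ by Hoeffding's lemma. The cited theorem, applied to both tilted laws, gives $f_\theta(h,z)\le C^ae^{-|h|}$ for each $\theta$. Averaging over $(\theta,\xi_i)$, the density of the projection at $(t,z)$ is at most
$$C^aE\{\zeta^{-1}e^{-|t-\alpha Y_i|/\zeta}\}\le C^a\min(1/\zeta,\,8/\alpha)\le12\,C^a.\qquad\square$$

Now fix an $r$-stage reduction of size $m$ with regret at most $\epsilon\le1/4$. By Lemma 1, $m>k/200$. We may assume $m\le k^2$, since otherwise the lower bound holds. Put
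$$L=C_1\sqrt{\log k},\qquad\bar m=8L^{11}m,$$
where $C_1$ is a sufficiently large universal constant.

A *position after $t$ stages* consists of a set $T\subset[k]$, a level $\tau$, a scale $\sigma>0$, offsets $b\in[0,1/4]^T$, an affine map $\Phi:\mathbb R^T\to\mathbb R^k$, and a set $\mathcal V$ of unit vectors in $\mathbb R^T$. Writing
$$\Omega=\{y\in[-2,2]^T:|\langle v,y\rangle|\le2L\text{ for all }v\in\mathcal V\},$$
we require the following.

- **(P1)** For $j\in T$, we have $\Phi_j(y)=\tau+\sigma(y_j-b_j)$.
- **(P2)** All points of $\Phi(\Omega)$ lie in $[0,1]^k$ and produce the same answers in the first $t$ stages. Their coordinates outside $T$ are at most $\tau+\sigma/4$.
- **(P3)** The size of $\mathcal V$ is at most $k-|T|$ plus the number of tests asked so far. In particular, $|\mathcal V|\le2k^2$.

The initial position has $T=[k]$, $\tau=1/2$, $\sigma=1/4$, $b=0$ and $\mathcal V=\emptyset$.

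**Lemma 5.** *Suppose a position after $t<r$ stages has $n=|T|$ with $n^2\ge\bar m$. Then there is a position after $t+1$ stages with $|T'|\ge n^2/\bar m$ and $\sigma'\ge\sigma n/\bar m$.*

**Proof of Lemma 5:** By (P2) and C2, the tests of stage $t+1$ are fixed on $\Phi(\Omega)$. Compose them with $\Phi$ to obtain at most $m$ affine functions $s_l$ on $\mathbb R^T$, with gradients $w_l$. Set
$$\rho=\frac{n}{L^7m},\qquad\eta=16L\rho,\qquad\delta=L^{-4}.$$
Then $\rho\le200/L^7\le1/16$ and $\delta n\rho=8n^2/\bar m\ge8$.

*Step 1: a base point.* Lemma 3(b), with $B$ from Lemma 4, gives $|\mathcal N|\le Cn\log(2n)/L^2\le n/2$. Draw $Y$ from $Q(n,\rho,\rho,b)$. Call a candidate $i$ *free* if $\|P_Se_i\|^2\le\delta$ for all sets $S$ that are $\eta$-close at $Y$. By Lemmas 3 and 4, the expected number of free candidates is at least $11n\rho/24$.

Hoeffding's inequality, applied given $\theta$, shows that
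$$\operatorname{pr}\{|\langle v,Y\rangle|>L\text{ for some }v\in\mathcal V\}\le4k^2e^{-L^2/2}\le1/k.$$
This event contributes at most $1$ to the expected number. Hence some outcome has at least $n\rho/4$ free candidates and satisfies $|\langle v,Y\rangle|\le L$ for all $v\in\mathcal V$. Fix this outcome, including its $\theta$ and $\xi$, and write $y^0$ for the value of $Y$.

*Step 2: freezing nearby tests.* Start with $S=\emptyset$ and examine the tests in order. Insert $l$ if $d_l=\|(I-P_S)w_l\|$ is positive and $|s_l(y^0)|\le\eta d_l$. The final set $S$ is $\eta$-close at $y^0$. With $P=P_S$, every test satisfies
$$(I-P)w_l=0\qquad\text{or}\qquad|s_l(y^0)|>\eta\|(I-P)w_l\|.\tag{5.3}$$

*Step 3: choosing the next treatments.* We use the following form of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $n\times n$ matrices. If each summand and the expected sum have norm at most $\delta$, then the sum has norm above $u\delta$ with probability at most $n(e/u)^u$, for $u\ge e$.

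Put each free candidate in $T'$ independently with probability $\delta$. Apply the inequality to $\sum_{i\in T'}Pe_ie_i^\top P$ with $u=L^2/256$. The failure probability is at most $1/k$, so failure contributes at most $1$ to $E|T'|\ge\delta n\rho/4$. Thus we can fix $T'$ such that
$$|T'|\ge\delta n\rho/8=n^2/\bar m,\qquad\|PH\|\le1/(16L),$$
where $H:\mathbb R^{T'}\to\mathbb R^T$ is the coordinate inclusion. Define
$$\Psi=(I-P)H(I-H^\top PH)^{-1}.$$
The inverse has norm at most $2$. Consequently $H^\top\Psi=I$, and
$$\|\Psi^\top z\|\le2\|(I-P)z\|\ \text{ for all }z,\qquad\|\Psi^\top e_j\|\le\frac1{8L}\ \text{ for }j\in T\setminus T'.\tag{5.4}$$

*Step 4: the new position.* Let
$$\Phi'(x)=\Phi(y^0+4\rho\Psi x),\qquad\tau'=\tau+\sigma\theta,\qquad\sigma'=4\rho\sigma,\qquad b'_j=\xi_j/4 .$$
Then $\sigma'\ge\sigma n/\bar m$. Property (P1) holds because $H^\top\Psi=I$ and $T'$ consists of candidates.

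Let $z$ range over $\mathcal V$, the gradients $w_l$, and the vectors $e_j$ with $j\in T\setminus T'$. Form $\mathcal V'$ by normalizing the nonzero vectors $\Psi^\top z$. Then (P3) holds.

To check (P2), take $x\in\Omega'$ and put $y=y^0+4\rho\Psi x$. For each $z$ just listed,
$$|\langle z,y-y^0\rangle|\le8L\rho\|\Psi^\top z\|.$$
By (5.4), the right side is at most $L$ for $z\in\mathcal V$, at most $\rho$ for $z=e_j$, and at most $\eta\|(I-P)w_l\|$ for $z=w_l$. Coordinates in $T'$ move by at most $8\rho$. Hence $y\in\Omega$, and by (5.3) every new test has the same sign at $y$ as at $y^0$. For $j\in T\setminus T'$,
$$\Phi'_j(x)\le\tau+\sigma(\theta+\rho)=\tau'+\sigma'/4.$$
For $j\notin T$, we have $\Phi'_j(x)\le\tau+\sigma/4\le\tau'$. This proves (P2). □

To finish, put $\bar D=\bar m/k\ge1$, and suppose that $\bar D^{2^r-1}\le K/9$. By induction, Lemma 5 gives positions after $t=0,\ldots,r$ stages with
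$$|T|\ge k\bar D^{-(2^t-1)},\qquad\sigma\ge\tfrac14\bar D^{-(2^t-1)}.$$
Its hypothesis holds for $t<r$, since $|T|^2/\bar m\ge k\bar D^{-(2^{t+1}-1)}\ge9$.

In the last position, choose distinct $i,j\in T$. Both $\pm(e_i-e_j)$ lie in $\Omega$. Each of their images under $\Phi$ has a coordinate of at least $\tau+3\sigma/4$. Their average $\Phi(0)$ has all coordinates at most $\tau+\sigma/4$. By (5.1), the regret is at least $\sigma/2\ge9/(8K)>\epsilon$, a contradiction. Therefore $\bar D\ge K^{1/(2^r-1)}/9$, that is,
$$m\ge\frac{kK^{1/(2^r-1)}}{72L^{11}}.\qquad\blacksquare$$

**Proof of Theorem 2:** The upper bound is part of Theorem 1. For the lower bound, Lemma 1 covers $K<90$, so assume $K\ge90$. Write $\mu=\mathbf 1/2+y/4$, regard the tests as functions of $y$, and discard constant tests. Set $\rho=9/K$, $\eta=10\rho$ and $\delta=1/100$. If $m\le ckK$ for a small enough $c$, Lemma 3(a) gives $|\mathcal N|\le k/2$.

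Draw $Y$ from $Q(k,\rho,\rho,0)$. Now call a candidate $i$ free if $\|P_Se_i\|\le1/10$ for all sets $S$ that are $\eta$-incident at $Y$. The expected number of free candidates is at least $11k\rho/24>1$. We can therefore fix an outcome $y$ at which no test vanishes and there are two free candidates, $i$ and $j$. Let $\mathcal C$ be the open convex cell of points with the same answers as $y$.

Let $z$ be the nearest point to $y+\eta e_i$ in the closure of $\mathcal C$, and put $u=y+\eta e_i-z$. Projection onto a convex set is nonexpansive, so $\|z-y\|\le\eta$. The vector $u$ lies in the span of the gradients of the tests vanishing at $z$. A basis $S$ chosen among these tests is $\eta$-incident at $y$. The optimality condition $\langle u,y-z\rangle\le0$ gives
$$\|u\|^2\le\eta\langle u,e_i\rangle\le\eta\|u\|\,\|P_Se_i\|,$$
and hence $\|u\|\le\rho$. Thus $y^{(i)}=(y+z)/2$ lies in $\mathcal C\cap[-2,2]^k$ and is within distance $\rho/2$ of $y+5\rho e_i$. Construct $y^{(j)}$ in the same way.

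Each of these two points has a coordinate of at least $\theta+7\rho/2$. Every coordinate of their average is at most $\theta+3\rho$. On the reward scale, (5.1) gives regret at least $\rho/8>\epsilon$. ■

**Proof of Theorem 3:** Let $\kappa$ be the probability that a standard normal variable exceeds $21$. Take $L=C_1\sqrt{\log k}$ with $C_1$ large, and put $\rho=k/(L^3m)$. The assumed range of $m$ ensures that $\rho\ge1/k$ and $L\rho\le1/100$.

Draw $Y$ from $Q(k,1/k,\rho,0)$ and an independent standard normal vector $\Gamma$. Let $X=Y+\rho\Gamma$. The rewards are Bernoulli with means $\mathbf 1/2+X/4$, truncated to $[0,1]$. Write each test, before truncation, as an affine function $s_l$ of $X$ with gradient $w_l$.

We compare the reduction with an observer who first sees $Y$, and so knows the candidates. Starting from $S=\emptyset$, the observer examines the tests in order and computes
$$d_l=\|(I-P_S)w_l\|,\qquad t_l=s_l(Y+\rho P_S\Gamma).$$
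If $d_l=0$, then $s_l(X)=t_l$. Otherwise, with $u_l=(I-P_S)w_l/d_l$,
$$s_l(X)=t_l+\rho d_l\langle u_l,\Gamma\rangle .$$
When $d_l>0$ and $|t_l|\le L\rho d_l$, the index $l$ is inserted into $S$ and $\langle u_l,\Gamma\rangle$ is revealed. Each revealed direction is determined by earlier information and is orthogonal to the earlier directions. By induction, given the observer's information, $(I-P_S)\Gamma$ is standard normal on the range of $I-P_S$.

Let $\mathcal E$ be the event that all coordinates of $\Gamma$, and all $\langle u_l,\Gamma\rangle$ with $d_l>0$, have absolute value at most $L$. Then
$$\operatorname{pr}(\mathcal E^c)\le4k^2e^{-L^2/2}\le\kappa/100.$$
On $\mathcal E$ there is no truncation, and the final set $S$ is $2L\rho$-close at $X$. Moreover, each test either has a value known to the observer or has the sign of $t_l$. So on $\mathcal E$ the reduction agrees with a choice $\hat d$ that uses only the observer's information and independent randomization.

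Apply Lemma 3(b) with $\eta=2L\rho$ and $\delta=1/100$. It gives $|\mathcal N|\le Ck\log(2k)/L^2\le k/100$. Adding an independent vector preserves diffuseness, so Lemma 4 applies to $X$ as well as $Y$. A union bound shows that some candidate has $\|P_Se_i\|>1/10$ with probability at most $1/100+1/12+\operatorname{pr}(\mathcal E^c)$.

There are exactly two candidates, $i$ and $j$, with probability $\frac12(1-1/k)^{k-1}\ge1/(2e)$. Given such a $Y$, the second moment of $X_i-X_j$ is at most $3\rho^2$. By Jensen's and Markov's inequalities, the observer's conditional mean of $X_i-X_j$ exceeds $20\rho$ in absolute value with probability at most $3/400$.

Let $\mathcal H$ be the event that there are exactly two candidates, that $\|P_Se_i\|$ and $\|P_Se_j\|$ are at most $1/10$, and that this conditional mean lies in $[-20\rho,20\rho]$. The observer knows whether $\mathcal H$ occurs, and
$$\operatorname{pr}(\mathcal H)\ge\frac1{2e}-\frac2{100}-\frac1{12}-\frac3{400}>\frac1{20}.$$

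On $\mathcal H$, the difference $X_i-X_j$ is conditionally normal with standard deviation at least $(\sqrt2-1/5)\rho>\rho$. Each of the events $X_i-X_j\ge\rho$ and $X_j-X_i\ge\rho$ therefore has conditional probability at least $\kappa$. This handles the case $\hat d\in\{i,j\}$. If $\hat d$ is not a candidate, then on $\mathcal E$ we have $X_i-X_{\hat d}\ge1/4-\rho-2L\rho\ge\rho$. It follows that
$$\operatorname{pr}\big(\mathcal E\cap\{\max_hX_h-X_{\hat d}\ge\rho\}\big)\ge\kappa/20-\kappa/100=\kappa/25 .$$
The regret of the reduction is thus at least $\kappa\rho/100$, as required. ■
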